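# Balanced Allocations in Batches: A Short Proof for Monotone Processes, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balls arrive at $n$ bins in batches of size $b\ge n$, and each ball sees only the loads from the start of its batch. The weights are i.i.d. with a finite exponential moment. Los and Sauerwald [7] stated that for $b\le n^3$, the maximum load exceeds the average by $O(b/n+\log n)$ with high probability. Their hypotheses are a constant bias against heavy bins, measured by prefix sums, and a cap of $O(1/n)$ on each allocation probability. We show that this statement needs a further hypothesis, and we give a short proof of the corrected theorem.

1. The bound holds for **every** $b\ge n$ if, in addition, each bin in the heaviest constant fraction is chosen with probability at most $(1-\Omega(1))/n$. This is automatic for monotone probability vectors. It therefore covers $d$-Choice, $(1+\beta)$ and Quantile with constant parameters.
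2. Under the original hypotheses alone, the statement is false whenever $b/n\to\infty$. The correct worst-case order is $\Theta((b/n)\log n)$.

The main simplification is to bound the $(b/n)$-th moment of the hyperbolic cosine potential by Minkowski's inequality. This replaces the entire concentration argument of [7].

## 1 Introduction

**Motivation.** A load balancer usually acts on information that is out of date. The batched model of Berenbrink, Czumaj, Englert, Friedetzky and Nagel [1] captures this by refreshing the loads of the $n$ bins only once every $b$ balls. The quantity of interest is the *gap*, the maximum load minus the average load.

The main theorem of Los and Sauerwald [7, Theorem 5.1] asserts a gap of $O(b/n+\log n)$, with probability at least $1-n^{-2}$, for weighted balls and $n\le b\le n^3$. It assumes a bias condition $\mathcal C_1$ and a cap $\mathcal C_2$ on the allocation probabilities, both with constant parameters (see Section 2.2).

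Its proof follows a natural plan. First, show that only a small fraction of the bins lie far above the average. Then, show that these bins drift downwards. The first step is the expensive one. It uses a long case analysis, two hyperbolic cosine potentials, a truncation of the weights, and a bounded differences inequality with a bad event. We keep the plan and dispense with these tools.

**Related Work.** For Two-Choice with $b=n$, a gap of $O(\log n)$ was proved in [1]. Peres, Talwar and Wieder [13] developed the hyperbolic cosine analysis of sequential processes with weights. Their drift inequality was strengthened in [7] and in [9]. For batches, [9] derives the weaker bound $O((b/n)\log n)$ with unit weights.

In [8], Los and Sauerwald obtained a gap of $O(\sqrt{(b/n)\log n})$ for a tuned $(1+\beta)$-process and $2n\log n\le b\le n^3$. That proof again derives concentration from two hyperbolic cosine potentials, as does the general concentration theorem in [10]. We are not aware of an earlier proof of the $O(b/n+\log n)$ bound for large batches that avoids this method.

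Several of our ingredients are borrowed. The potential comes from [13] and the two-step plan from [7]. Our summation by parts is a form of the majorization step used in both. Pairwise differences of $\sinh$ drive the carpooling analysis of Gupta, Krishnaswamy, Kumar and Singla [2]. The final recursion is a standard drift argument in the style of Hajek [3], and Minkowski's inequality is a standard tool for moment recursions. Okechukwu [12] recently used a different moment bound, for products of hyperbolic cosines, in sequential graphical allocation.

**Our Results.** Theorem 5.1 of [7] cannot be proved as printed. Proposition 7.1 gives a fixed probability vector that satisfies $\mathcal C_1$ and $\mathcal C_2$, yet has gap $\Omega((b/n)\log n)$ with unit weights for every $b\ge400n$.

What is missing is a condition we call $\mathcal D_1^*$: *each* of the $\delta n$ heaviest bins is chosen with probability at most $(1-\epsilon)/n$. The second step of [7] relies on this, whereas $\mathcal C_1$ provides it only on average.

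With $\mathcal D_1^*$ added, we prove the $O(b/n+\log n)$ bound for the same weights and with the same failure probability (Theorem 5.1). The restriction $b\le n^3$ disappears. Every non-decreasing vector satisfying $\mathcal C_1$ also satisfies $\mathcal D_1^*$ after a change of constants, so monotone processes need no additional assumption.

This covers all the processes named in [7] except graphical allocation on bounded-degree expanders. For that process, the claimed bound is itself false on graphs of large girth when $b\ge n\log n$ (Proposition 7.2).

The proof rests on two short arguments. An inequality for chords of $\sinh$ replaces the case analysis (Lemma 3.1). Then, measuring the potential in the $(b/n)$-norm turns the usual drift calculation into a concentration bound (Lemma 4.2). The upper bounds use no result from earlier work.

| Process | Batch size | Weights | Gap | Reference |
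|---|---|---|---|---|
| $\mathcal C_1,\mathcal C_2$ | $b\ge n$ | random | $O(\frac bn\log n)$ | [7], reproved as Thm 4.3 |
| $\mathcal C_1,\mathcal C_2$, and monotone or $\mathcal D_1^*$ | $b\ge n$ | random | $O(\frac bn+\log n)$ | Thm 5.1 |
| $(1+\beta)$, any $\beta\in(0,1]$ | $b\ge n/\beta^2$ | random | $O(\beta\frac bn+\frac{\log n}{\beta})$ | Cor 6.1 |
| one vector with $\mathcal C_1,\mathcal C_2$ | $b\ge400n$ | unit | $\Omega(\frac bn\log n)$ | Prop 7.1 |

*Table 1. The parameters in the conditions are constants. The upper bounds hold at the end of any given batch. The lower bound holds at one particular time, for $n$ a power of $16$.*

**Organization.** Section 2 fixes the model. Sections 3 to 5 contain the whole proof of the main theorem. Section 6 applies it to $(1+\beta)$ with small $\beta$. Section 7 gives the counterexamples, and Section 8 lists open problems.

## 2 Notation

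### 2.1 Loads and Processes

There are $n\ge2$ bins, initially empty. After $t$ balls, subtract the average from each load and sort the results as $y_1^t\ge\dots\ge y_n^t$. Thus $\sum_i y_i^t=0$ and $\operatorname{Gap}(t)=y_1^t$. The history up to time $t$ is $\mathfrak F^t$. Logarithms are natural unless a base is shown.

A process is given by a probability vector $p$, where $p_i$ is the probability of choosing the bin of rank $i$. We call it *monotone* if $p_1\le\dots\le p_n$. The standard examples are monotone:

- **$d$-Choice**, for $d\ge2$, has $p_i=(i^d-(i-1)^d)/n^d$.
- **$(1+\beta)$** mixes the Two-Choice vector, with weight $\beta$, and the uniform vector, with weight $1-\beta$.
- **Quantile$(\delta)$**, for integer $\delta n$, has $p_i=\delta/n$ for $i\le\delta n$ and $p_i=(1+\delta)/n$ otherwise.

### 2.2 Conditions on the Probability Vector

Put
$$a_i:=np_i-1,\qquad B_k:=-\sum_{i=1}^k a_i,$$
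so that $B_0=B_n=0$. For $\delta,\epsilon\in(0,1)$ and $C>1$, we consider three conditions.

- **Condition $\mathcal C_1$:** $B_k\ge\epsilon\cdot\min\{k,\ \frac{\delta}{1-\delta}(n-k)\}$ for all $k$.
- **Condition $\mathcal C_2$:** $p_i\le C/n$ for all $i$.
- **Condition $\mathcal D_1^*$:** $p_i\le(1-\epsilon)/n$ for all $i\le\delta n$.

The first two are those of [7]. The two terms of the minimum are its prefix condition ($k\le\delta n$) and its suffix condition ($k\ge\delta n$). Both $\mathcal C_1$ and $\mathcal D_1^*$ remain true when $\delta$ or $\epsilon$ decreases, so giving them the same parameters loses nothing.

**Observation 2.1.** *A monotone vector satisfying $\mathcal C_1$ with parameters $(\delta,\epsilon)$ satisfies $\mathcal C_1$ and $\mathcal D_1^*$ with parameters $(\epsilon\delta/2,\ \epsilon/2)$.*

*Proof.* For $i\le\epsilon\delta n/2$, monotonicity and $\mathcal C_1$ give
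$$(1-\epsilon/2)\,\delta n\cdot p_i\le\sum_{j=i}^{\lfloor\delta n\rfloor}p_j\le(1-\epsilon)\delta\le(1-\epsilon/2)^2\delta.\qquad\square$$

The examples above satisfy $\mathcal C_2$ with $C=d$ or $C=2$. They also satisfy $\mathcal C_1$:

- For $d$-Choice, $B_k\ge k(n-k)/n$, so we may take $\delta=\epsilon=1/2$.
- For $(1+\beta)$, $B_k=\beta k(n-k)/n$, so we may take $\delta=1/2$ and $\epsilon=\beta/2$.
- For Quantile$(\delta)$, $\mathcal C_1$ holds with equality for $\epsilon=1-\delta$.

### 2.3 Batches and Weights

The weights are independent copies of a random variable $W\ge0$ with $\mathbf E[W]=1$ and $\mathbf E[e^{\lambda W}]<\infty$ for some $\lambda>0$. We fix $S\ge1$ such that
$$\mathbf E[e^{zW}]\le1+z+Sz^2\qquad\text{for }|z|\le\frac1{4S}.\tag{2.1}$$
By Taylor's theorem, $S=\max\{1,\,1/\lambda,\,\mathbf E[W^2e^{\lambda W/2}]\}$ works. So does the constant $S$ in the hypothesis of [7, Theorem 5.1].

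Throughout, $b\ge n$ and
$$L:=b/n\ge1.$$
A batch starts at each time $t\in\{0,b,2b,\dots\}$. Each of its $b$ balls independently draws a rank from $p$ and, independently, a weight. The ball goes to the bin that held this rank at time $t$. Let $\Delta_i$ be the change over the batch in the normalized load of the bin that had rank $i$. Then $y^{t+b}$ is the vector $(y_i^t+\Delta_i)_i$, sorted.

In Sections 4 and 5, the vector $p$ may depend on $\mathfrak F^t$, provided that the conditions hold in every batch with the same parameters.

## 3 Drift of the Hyperbolic Cosine Potential

The following deterministic inequality takes the place of [7, Theorem 3.1].

**Lemma 3.1.** *Let $p$ satisfy $\mathcal C_1$, and let $u_1\ge\dots\ge u_n$ be real numbers with sum $0$. Then*
$$\sum_{i=1}^n a_i\sinh u_i\le-\frac{\epsilon\delta}{4}\sum_{i=1}^n|\sinh u_i|.$$

*Proof.* Write $s_i:=\sinh u_i$. Condition $\mathcal C_1$ implies $B_k\ge\epsilon\delta\,k(n-k)/n$. Summing by parts,
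$$-\sum_i a_is_i=\sum_{k=1}^{n-1}B_k(s_k-s_{k+1})\ge\frac{\epsilon\delta}{n}\sum_{k=1}^{n-1}k(n-k)(s_k-s_{k+1})=\frac{\epsilon\delta}{2n}\sum_{i,j}|s_i-s_j|.$$
The last equality holds because exactly $k(n-k)$ pairs satisfy $i\le k<j$. It remains to show that $\sum_j|s_i-s_j|\ge n|s_i|/2$ for each $i$.

For $u\ne0$ and any $v$, we claim that
$$|\sinh u-\sinh v|\ge\frac{\sinh u}{2u}\cdot|u-v|.\tag{3.1}$$
By symmetry, let $u>0$. If $v\ge0$, convexity on $[0,\infty)$ shows that the chord from $u$ to $v$ has slope at least $\sinh(u)/u$. If $v<0$, put $M:=\max\{u,-v\}$. The slope is then at least $\sinh(M)/(2M)\ge\sinh(u)/(2u)$. This proves (3.1).

Since the $u_j$ sum to zero, $\sum_j|u_i-u_j|\ge n|u_i|$. Together with (3.1), this gives the required bound when $u_i\neq0$. The bound is trivial when $u_i=0$. $\square$

## 4 A Moment Bound and a First Upper Bound

We begin with the effect of one batch on one bin.

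**Lemma 4.1.** *Assume $\mathcal C_2$ and (2.1). For every batch start $t$, every rank $i$ and all $|z|\le1/(4S)$,*
$$\mathbf E\big[e^{z\Delta_i}\mid\mathfrak F^t\big]\le\exp\big(L\cdot(a_iz+CSz^2)\big).$$

*Proof.* Given $\mathfrak F^t$, the change $\Delta_i$ is a sum of $b$ independent copies of $\xi W$. Here $\xi$ is the indicator that the ball chooses rank $i$, minus $1/n$. We have
$$|\xi|\le1,\qquad\mathbf E[\xi]=\frac{a_i}{n},\qquad\mathbf E[\xi^2]=p_i\Big(1-\frac2n\Big)+\frac1{n^2}\le\frac Cn.$$
By (2.1), $\mathbf E[e^{z\xi W}]\le1+(a_iz+CSz^2)/n$. Use $1+x\le e^x$ and take the $b$-th power. $\square$

Now define
$$\gamma:=\frac{\epsilon\delta}{40C^2S},\qquad\Gamma^t:=\frac1n\sum_{i=1}^n\cosh\Big(\frac{\gamma y_i^t}{L}\Big).$$
Lemma 4.1 with $z=\pm\gamma$ reads
$$\mathbf E\big[e^{\pm\gamma\Delta_i}\mid\mathfrak F^t\big]^{1/L}\le\exp\big(\pm a_i\gamma+CS\gamma^2\big).\tag{4.1}$$
Since $|a_i|\le C$ and $S\gamma\le1$, the exponent on the right has absolute value at most $2C\gamma\le1/20$.

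The left side of (4.1) is the $L$-norm of $e^{\pm\gamma\Delta_i/L}$, which is the factor by which a term of $\Gamma$ changes. This suggests running the drift argument in that norm. The triangle inequality needs no independence between bins.

**Lemma 4.2.** *Assume $\mathcal C_1$, $\mathcal C_2$, (2.1) and $b\ge n$. For every multiple $t$ of $b$,*
$$\mathbf E\big[(\Gamma^t)^L\big]\le2^L.$$

*Proof.* Write $\|X\|:=\mathbf E[|X|^L]^{1/L}$ and $\|X\|_t:=\mathbf E[|X|^L\mid\mathfrak F^t]^{1/L}$. As $L\ge1$, both satisfy Minkowski's inequality. Let $\rho:=5C^2S\gamma^2=\epsilon\delta\gamma/8$. By (4.1) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\big\|e^{\pm\gamma\Delta_i/L}\big\|_t\le1\pm a_i\gamma+CS\gamma^2+4C^2\gamma^2\le1\pm a_i\gamma+\rho.$$
With $u_i:=\gamma y_i^t/L$, it follows that
$$\begin{aligned}
\|\Gamma^{t+b}\|_t&\overset{(a)}{\le}\frac1{2n}\sum_{i=1}^n\Big(e^{u_i}\big\|e^{\gamma\Delta_i/L}\big\|_t+e^{-u_i}\big\|e^{-\gamma\Delta_i/L}\big\|_t\Big)\\
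&\le(1+\rho)\,\Gamma^t+\frac\gamma n\sum_{i=1}^na_i\sinh u_i\\
&\overset{(b)}{\le}(1+\rho)\,\Gamma^t-2\rho\,(\Gamma^t-1)\\
&=(1-\rho)\,\Gamma^t+2\rho.
\end{aligned}$$
Here $(a)$ is Minkowski's inequality, and $(b)$ is Lemma 3.1 combined with $|\sinh u|\ge\cosh u-1$.

Apply $\|\cdot\|$ to both sides. By the tower property and Minkowski's inequality,
$$\|\Gamma^{t+b}\|\le(1-\rho)\,\|\Gamma^t\|+2\rho.$$
Since $\Gamma^0=1$, induction gives $\|\Gamma^t\|\le2$. $\square$

This already recovers [7, Theorem 4.2].

**Theorem 4.3.** *Assume $\mathcal C_1$, $\mathcal C_2$, (2.1) and $b\ge n$. For every multiple $m\ge0$ of $b$,*
$$\mathbf{Pr}\Big[\max_i|y_i^m|\le\frac{200C^2S}{\epsilon\delta}\cdot\frac bn\cdot\log n\Big]\ge1-n^{-2}.$$

*Proof.* We have $\exp(\gamma\max_i|y_i^m|)\le(2n\Gamma^m)^L$. By Lemma 4.2, the right side has mean at most $(4n)^L\le n^{3L}$. By Markov's inequality, it exceeds $n^{5L}$ with probability at most $n^{-2}$. $\square$

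## 5 The Improved Upper Bound for All Batch Sizes $b\ge n$

**Theorem 5.1.** *Consider a process that satisfies $\mathcal C_1$ and $\mathcal C_2$, and that either is monotone or satisfies $\mathcal D_1^*$. Let the weights satisfy (2.1). There is a constant $\kappa=\kappa(\delta,\epsilon,C,S)$ such that for every $b\ge n$ and every multiple $m\ge0$ of $b$,*
$$\mathbf{Pr}\Big[\operatorname{Gap}(m)\le\kappa\cdot\Big(\frac bn+\log n\Big)\Big]\ge1-n^{-2}.$$

*Proof.* By Observation 2.1 we may assume $\mathcal D_1^*$, after changing $\delta$ and $\epsilon$ if necessary. Consider the steeper potential
$$\Phi^t:=\sum_{i=1}^ne^{\gamma y_i^t}.$$
We split its terms by their rank at the start $t$ of a batch.

**Case A [$i\le\delta n$].** These terms contract. We have $a_i\le-\epsilon$ by $\mathcal D_1^*$, and $CS\gamma\le\epsilon/2$. So (4.1) and $L\ge1$ give
$$\mathbf E\big[e^{\gamma\Delta_i}\mid\mathfrak F^t\big]\le e^{-\epsilon\gamma L/2}\le e^{-\epsilon\gamma/2}\le1-\frac{\epsilon\gamma}4.$$

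**Case B [$i>\delta n$].** These terms are controlled by $\Gamma^t$. More than $\delta n$ bins have normalized load at least $y_i^t$, so $\Gamma^t\ge\frac\delta2\,e^{\gamma y_i^t/L}$. The right side of (4.1) is at most $2$. Hence
$$e^{\gamma y_i^t}\cdot\mathbf E\big[e^{\gamma\Delta_i}\mid\mathfrak F^t\big]\le\Big(\frac{4\Gamma^t}{\delta}\Big)^L.$$

Sum over $i$, take expectations and apply Lemma 4.2:
$$\mathbf E[\Phi^{t+b}]\le\Big(1-\frac{\epsilon\gamma}4\Big)\,\mathbf E[\Phi^t]+n\Big(\frac8\delta\Big)^L.$$
Since $\Phi^0=n$, induction gives
$$\mathbf E[\Phi^m]\le\frac{4n}{\epsilon\gamma}\Big(\frac8\delta\Big)^L.$$
Finally, $e^{\gamma\operatorname{Gap}(m)}\le\Phi^m$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\operatorname{Gap}(m)\le\frac1\gamma\Big(L\log\frac8\delta+\log\frac4{\epsilon\gamma}+3\log n\Big).$$
This proves the theorem with $\kappa:=\frac1\gamma\log\frac{32}{\delta\epsilon\gamma}$. $\square$

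**Remark 5.2 (Random tie-breaking).** Theorems 4.3 and 5.1 remain true if, in each batch, $p$ is averaged over every group of equally loaded bins. Averaging preserves $\mathcal C_2$ and leaves $\sum_ia_i\sinh u_i$ unchanged, so Lemma 4.2 is unaffected. In the last proof, put $i$ in Case A when at most $\delta n$ bins have normalized load at least $y_i^t$. Its whole group then lies in the first $\delta n$ ranks, so $a_i\le-\epsilon$ still holds. Case B applies to every other $i$.

## 6 Application to the $(1+\beta)$-Process

Rescaling the loads extends the result to non-constant $\beta$.

**Corollary 6.1.** *Let the weights satisfy (2.1). There is a constant $\kappa=\kappa(S)$ such that for every $\beta\in(0,1]$, every $b\ge n/\beta^2$ and every multiple $m\ge0$ of $b$, the $(1+\beta)$-process satisfies*
$$\mathbf{Pr}\Big[\operatorname{Gap}(m)\le\kappa\cdot\Big(\beta\,\frac bn+\frac{\log n}\beta\Big)\Big]\ge1-n^{-2}.$$

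*Proof.* Let $a_i$ and $\gamma$ be those of Two-Choice, which satisfies $\mathcal C_1$, $\mathcal C_2$ and $\mathcal D_1^*$ with absolute constants and $C=2$. The $(1+\beta)$-process has $np_i-1=\beta a_i$. So Lemma 4.1 with $z=\pm\beta\gamma$ gives
$$\mathbf E\big[e^{\pm\gamma\beta\Delta_i}\mid\mathfrak F^t\big]\le\exp\big(\beta^2L\cdot(\pm a_i\gamma+CS\gamma^2)\big).$$
This is (4.1) for the rescaled loads $\beta y^t$, with $\beta^2L\ge1$ in place of $L$. The proofs of Lemma 4.2 and Theorem 5.1 use the law of the increments only through (4.1). They therefore give $\beta\operatorname{Gap}(m)\le\kappa(\beta^2L+\log n)$ with the stated probability. $\square$

For $n\ge3$ and $b\ge n\log n$, the choice $\beta=\sqrt{(n/b)\log n}$ gives a gap of $O(\sqrt{(b/n)\log n})$. This is the bound of [8] for this process, now without an upper limit on $b$.

## 7 Lower Bounds

All balls in this section have unit weight. We first show that $\mathcal C_1$ and $\mathcal C_2$ alone imply nothing better than Theorem 4.3. For $n$ divisible by $4$, let
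$$p_i:=\begin{cases}0&\text{if }i\le n/2\text{ and }i\text{ is odd},\\[2pt]\frac3{2n}&\text{if }i\le n/2\text{ and }i\text{ is even},\\[2pt]\frac5{4n}&\text{if }i>n/2.\end{cases}\tag{7.1}$$
The entries sum to $\frac38+\frac58=1$. We have $B_k\ge k/4$ for $k\le n/2$, and $B_k=(n-k)/4$ for $k\ge n/2$. Thus $\mathcal C_1$ holds with $\delta=1/2$ and $\epsilon=1/4$, and $\mathcal C_2$ holds with $C=3/2$. Nevertheless, every second one of the heaviest bins tends to rise in each batch.

**Proposition 7.1.** *Let $n=16^r$ for an integer $r\ge1$, and let $b\ge400n$. In the model of Section 2.3 with unit weights, the process (7.1) satisfies*
$$\mathbf{Pr}\Big[\operatorname{Gap}(rb)\ge\frac1{32}\cdot\frac bn\cdot\log_2n\Big]\ge1-re^{-\sqrt n}.$$

*Proof.* For $0\le j\le r$, put $N_j:=n/4^j\ge\sqrt n$. Let $\mathcal E_j$ be the event that after $j$ batches, at least $N_j$ bins have normalized load at least $jL/8$. The event $\mathcal E_0$ always holds.

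Condition on any history of $j-1$ batches satisfying $\mathcal E_{j-1}$. Consider the $2N_j$ bins of even rank among the first $4N_j$. Each has normalized load at least $(j-1)L/8$ and allocation probability at least $5/(4n)$. If $\mathcal E_j$ fails, then some $N_j$ of them each receive fewer than $9L/8$ balls in the next batch.

For a fixed set of $N_j$ such bins, the total number of balls received is binomial with mean $\mu\ge5LN_j/4$. By the Chernoff bound, this total is below $9LN_j/8\le0.9\mu$ with probability at most $e^{-\mu/200}\le e^{-LN_j/160}$. There are at most $4^{N_j}$ such sets, and $L\ge400$. Hence
$$\mathbf{Pr}[\neg\mathcal E_j\mid\mathcal E_{j-1}]\le\big(4e^{-5/2}\big)^{N_j}\le e^{-\sqrt n}.$$
So $\mathcal E_r$ holds with probability at least $1-re^{-\sqrt n}$. On that event, the gap is at least $rL/8=\frac1{32}L\log_2n$. $\square$

This contradicts [7, Theorem 5.1] whenever $b/n\to\infty$ and $b\le n^3$, for instance at $b=n^2$. The step that fails is the drop lemma for the potential $\Lambda$ in [7, Section 5.2]. It uses majorization to replace each $p_i$ with $i\le\delta n$ by $(1-\epsilon)/n$. The majorization lemma invoked there concerns expressions linear in $p$, but the expression at hand contains $b$-th powers.

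We turn to *graphical allocation* [4, 13]. The bins are the vertices of a graph. Each ball picks a uniform edge and goes to the endpoint that was lighter at the start of the batch, tossing a fair coin on a tie. The second bound of [7, Theorem 6.3] claims a gap of $O(b/n+\log n)$ on bounded-degree expanders, with probability at least $1-n^{-2}$.

**Proposition 7.2.** *For all integers $d\ge3$ and $R\ge1$ there are $c>0$ and $L_0$ with the following property. On every $d$-regular graph of girth greater than $2R+1$, graphical allocation with unit weights and $b/n\ge L_0$ satisfies*
$$\mathbf{Pr}\Big[\operatorname{Gap}\big((R+1)b\big)\ge\frac R4\cdot\frac bn\Big]\ge c.$$

*Proof.* Fix a vertex $v$, and let $V_j$ be the set of vertices within distance $j$ of $v$. The set $V_R$ induces a tree, whose size $s$ depends only on $d$ and $R$. Root this tree at a leaf. Every vertex of $V_{R-1}$ then has one parent and $d-1$ children. Order $V_R$ linearly so that parents precede their children.

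Number the batches $0,\dots,R$. Let $\mathcal A_j$ be the event that both of the following hold in batch $j$:

- The numbers of balls received by the vertices of $V_{R-j}$ increase strictly along the order.
- The vertex $v$ receives at least its conditional mean minus $L/24$.

In batch $0$, every vertex has allocation probability $1/n$. Now let $j\ge1$ and suppose that $\mathcal A_0,\dots,\mathcal A_{j-1}$ hold. The loads then increase strictly along the order on $V_{R-j+1}$. So each vertex of $V_{R-j}$ is heavier than its parent and lighter than its children. Its allocation probability in batch $j$ is therefore $2(d-1)/(dn)$.

In both cases the counts on $V_{R-j}$ are exchangeable, with a common mean in $[L,2L]$. Two given counts coincide with probability $O(L^{-1/2})$. Indeed, by Chebyshev's inequality their sum is at least $L$ except with probability $O(1/L)$, and given the sum they split as a fair binomial. Chebyshev's inequality also shows that the requirement on $v$ fails with probability $O(1/L)$.

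By exchangeability, given any history satisfying the earlier events, $\mathcal A_j$ has probability at least $1/s!-O(s^2L^{-1/2})$. This is at least $1/(2\cdot s!)$ if $L_0$ is large enough.

Hence all the events hold with probability at least $c:=(2\cdot s!)^{-(R+1)}$. In that case the normalized load of $v$ is at least
$$R\Big(1-\frac2d\Big)L-\frac{(R+1)L}{24}\ge\frac{RL}3-\frac{RL}{12}=\frac{RL}4.\qquad\square$$

There are infinitely many connected $6$-regular graphs with girth $\Omega(\log n)$ and second-largest adjacency eigenvalue at most $2\sqrt5$ [11]. These form an expander family (see also [5, 6]). Given any constant $\kappa$, choose $R>8\kappa$. For $b\ge n\log n$ and large $n$, Proposition 7.2 shows that the gap on these graphs exceeds $\kappa(b/n+\log n)$ with probability at least $c>n^{-2}$. So the second bound of [7, Theorem 6.3] fails in this range.

## 8 Conclusions

Under $\mathcal C_1$ and $\mathcal C_2$ with constant parameters, the worst-case gap for large $b/n$ has order $(b/n)\log n$. If the process is also monotone, or satisfies $\mathcal D_1^*$, the gap is $O(b/n+\log n)$ for every $b\ge n$. Both upper bounds follow in a few lines from the single estimate $\mathbf E[(\Gamma^t)^{b/n}]\le2^{b/n}$.

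Two questions about bounded-degree expanders remain. What is the true order of the gap for $b\ge n\log n$? And for which batch sizes between $n$ and $n\log n$ is it still $O(\log n)$?
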